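# How Much of a Randomized Ranking Survives When Every Sample Must Be Group Fair?

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized rankings are usually designed through a matrix $D$ of item–position probabilities. Even when $D$ meets group quotas in expectation, every lottery with these probabilities may violate the quotas badly. Gorantla, Mehrotra, Deshpande and Louis meet the quotas in every sample by keeping only the probability that each item reaches each block of positions. We ask how much of $D$ itself can be kept, and find the optimal rates for disjoint groups.

Suppose block probabilities must be exact and each quota may be missed by $\Delta$ items. For $\Delta=0$ and blocks of size $k$, only a $1/k$ fraction of each entry of $D$ can be guaranteed. For $\Delta=1$ the fraction is at least $1/3$, and in general it is $1-\Theta(1/\Delta)$, however large the blocks and however many the groups. For position-discounted utility the fraction is $1-\Theta(1/\Delta^2)$. If block probabilities may also change, then quotas of size at least $Q$ can be met exactly while a $1-\Theta(1/\sqrt Q)$ fraction of every entry is kept. All our algorithms run in polynomial time, and the guarantees for large $\Delta$ extend to overlapping groups.

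## 1 Introduction

One ranking cannot give two nearly identical candidates the same position, so individual fairness calls for a lottery. The standard method chooses item–position probabilities by linear programming and realizes them by a Birkhoff–von Neumann decomposition [SJ18, SKJ21]. Group quotas included in the program then hold only on average.

Gorantla, Mehrotra, Deshpande and Louis [GMDL23] require the quotas to hold in every sample. They divide the positions into blocks, such as pages of results, and show that $D$ need not decompose into group-fair rankings. Their algorithm therefore decomposes only the item–block probabilities and sorts each block by utility. This discards what $D$ says about positions inside a block.

**Example 1.1 (Block probabilities are not enough).** The two best applicants for a job have utilities $1$ and $1-\varepsilon$. The platform wants both on the first page, each in the top position half of the time. After sorting, the second applicant is never on top, although all block probabilities are correct.

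Shuffling the page instead would give each of the two the top position with probability only $1/k$. This leads to our question.

*Given a matrix $D$ that is group fair in expectation, what fraction of each entry can a lottery keep if every sample must meet the quotas, either exactly or to within $\Delta$ items?*

### 1.1 Our Contributions

A lottery *retains* $\varphi$ if it puts each item $i$ in each position $t$ with probability at least $\varphi D_{it}$. For disjoint groups, the best worst-case guarantees are as follows.

| Quota violation | Block probabilities | Measure | Guarantee |
|---|---|---|---|
| $0$ | exact | retention | exactly $1/k$ |
| $1$ | exact | retention | at least $1/3$ |
| $2$ | exact | retention | at least $1/2$ |
| large $\Delta$ | exact | retention | $1-\Theta(1/\Delta)$ |
| large $\Delta$ | exact | discounted utility | $1-\Theta(1/\Delta^2)$ |
| $0$, with expected counts at least $Q$ | may change | retention | $1-\Theta(1/\sqrt Q)$ |

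Theorems 4.1–4.3 give the algorithms, and Theorem 4.5 gives the matching examples.

Retention does not refer to utilities. A lottery that retains $\varphi$ keeps that fraction of every nonnegative linear utility, of every item's exposure, and of every item's chance of reaching every prefix. In particular, it turns a $1$-fair policy in the sense of [SKJ21] into a $\varphi$-fair one.

For comparison, [GMDL23] keeps an $\alpha=(v_1+\dots+v_k)/(kv_1)$ fraction of the utility of $D$ for standard discounts $v$. This fraction tends to $0$ as $k$ grows, even for discounted cumulative gain (DCG). We show that it cannot be improved when both quotas and block probabilities are exact. A tolerance of one item removes the dependence on $k$.

**Outline.** Section 2 reviews earlier work and Section 3 defines the model. Section 4 states the results and the main algorithm. Section 5 explains the ideas, Section 6 gives the proofs, and Section 7 discusses limitations. Appendix A contains the examples.

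## 2 Related Work

**Exact decompositions.** A fractional assignment can be decomposed while two laminar families of constraints are respected [BCKM13]. The decompositions in [GMDL23] and [PLN24], for disjoint or laminar groups, are of this kind. We have three families: items, positions, and group–block pairs.

**Rounding with concentration.** Chekuri, Vondrák and Zenklusen [CVZ11] cut alternating paths and cycles to sample a matching that keeps a $1-\varepsilon$ fraction of each marginal and satisfies Chernoff-type bounds. Mehrotra and Vishnoi [MV22] apply this to fair ranking, and Akbarpour and Nikzad [AN20] give related bounds for soft constraints in allocation. These error bounds grow with the counts and hold with high probability. We borrow the idea of cutting from [CVZ11]. For disjoint groups, our error is $O(1/\varepsilon)$ in every sample, independently of the instance size, and block probabilities stay exact.

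**Iterated rounding.** Dropping a constraint once it has few fractional variables goes back to Beck and Fiala [BF81]. Nguyen, Peivandi and Vohra [NPV16] use iterated rounding to build lotteries over near-feasible allocations. Cembrano, Moraga and Verdugo [CMV25] trade additive group errors against additive capacity errors. Our argument for $\Delta\le2$ is a count of this type, with fractional tokens as in [BKN09], that also keeps block sizes exact. A bound on the overload of positions cannot by itself give retention above $1/2$, since two items claiming one position cannot both have it. Passing $1/2$ is the main technical step here.

**Matchings with colors.** Benabbou et al. [BCHSZ18] give a $1/2$-approximation for assignment with upper quotas on group–block pairs. Mastrolilli and Stamoulis [MS14] give bicriteria algorithms for color bounds. Balasubramanian, Kalyanasundaram and Velauthapillai [BKV26] round a fractional matching to one matching, not necessarily perfect, in which each color loses an additive logarithmic amount. These results do not prescribe probabilities for individual items.

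## 3 Preliminaries and Model

**Rankings.** There are $n$ items and $n$ positions. The positions are partitioned into intervals $B_1,\dots,B_q$, called *blocks*. If only some items are displayed, we add a last block of dummy positions.

A *ranking* is a permutation matrix, a *marginal* is a doubly stochastic matrix, and a *lottery* is a distribution over rankings. Given item utilities $\rho_i\ge0$ and discounts $v_1\ge\dots\ge v_n\ge0$, the *utility* of a matrix $X$ is $\rho^\top Xv$. Algorithmic inputs are rational.

**Fairness constraints.** The groups $G_1,\dots,G_p$ are arbitrary sets of items, with each item in at most $d$ of them. A *cell* is a set of entries $G_\ell\times B_j$. Write
$$g(X)_{ij}=\sum_{t\in B_j}X_{it},\qquad y(X)_{j\ell}=\sum_{i\in G_\ell}g(X)_{ij}.$$
In [GMDL23], a ranking $R$ is group fair if $L\le y(R)\le U$, for given integer matrices $L,U$. A lottery is individually fair if $C\le\mathbb E\,g(R)\le A$, for given matrices $C,A$.

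**Definition 3.1.** Fix a marginal $D$ and an integer $\Delta\ge0$.

- A $0/1$ matrix $X$ is *$\Delta$-fair* if $\lfloor y(D)\rfloor-\Delta\le y(X)\le\lceil y(D)\rceil+\Delta$ entrywise.
- A lottery is *block-exact* if $\mathbb E\,g(R)=g(D)$.
- A lottery *retains* $\varphi$ if $\mathbb E\,R\ge\varphi D$ entrywise.

A $\Delta$-fair ranking misses by at most $\Delta$ any integer quota that $D$ satisfies. A block-exact lottery meets all the individual fairness constraints that $D$ meets.

**Problem 3.2.** Given $D$ and $\Delta$, find a block-exact lottery over $\Delta$-fair rankings that retains as much of $D$ as possible.

### 3.1 Challenges in Solving Problem 3.2

Take two blocks of even size $k$ and two groups $\{a_t\}$ and $\{b_t\}$, with indices modulo $k$.

- Ranking $R^1$ puts $a_t$ in place $t$ of the first block and $b_t$ in place $t$ of the second.
- Ranking $R^2$ puts $b_t$ in place $t+1$ of the first block and $a_t$ in place $t$ of the second.

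The marginal $D^{(k)}=(R^1+R^2)/2$ gives each group half of each block. Its support is a single cycle, so $R^1$ and $R^2$ are the only rankings inside it. Both fill each block with one group.

The cycle must therefore be cut. In general we must cut often enough to balance every cell, yet rarely at any given entry. The displaced items must also fit into their own blocks.

## 4 Theoretical Results

### 4.1 Main Algorithmic Result

**Theorem 4.1.** Given a marginal $D$, one can compute in polynomial time a block-exact lottery over $\Delta$-fair rankings that retains $\varphi$, in each of the following cases.

- **(a)** The groups are arbitrary, $\Delta\ge52d$, and $\varphi=\Delta/(\Delta+104d)$.
- **(b)** The groups are disjoint, and $(\Delta,\varphi)$ is $(1,1/3)$ or $(2,1/2)$.

Hence, for disjoint groups, $\varphi=\Delta/(\Delta+104)$ is attainable for every $\Delta\ge1$.

When counts are large, the violation can be removed at the cost of block-exactness.

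**Theorem 4.2.** Suppose the groups partition the items, and let $Q\ge1$. One can sample in polynomial time a ranking $R$ that is always $0$-fair and satisfies
$$\Pr[R_{it}=1]\ge\bigl(1-23/\sqrt Q\bigr)D_{it}$$
for every entry $(i,t)$ of every cell with $y(D)_{j\ell}\ge Q$.

### 4.2 Better Guarantees for Position-Discounted Utilities

**Theorem 4.3.** Let $\Delta\ge\max\{54,6d\}$. Given $D,\rho,v$, one can sample in polynomial time from a block-exact lottery over $\Delta$-fair rankings with
$$\mathbb E[\rho^\top Rv]\ge\bigl(1-O(\Delta^{-2})\bigr)\,\rho^\top Dv.$$
The implied constant is absolute.

This also applies to the original problem of [GMDL23], with no violation, when the quotas leave some room. Absent quotas are read as $\pm\infty$.

**Corollary 4.4.** Suppose some individually fair marginal $D^0$ satisfies $L+M\le y(D^0)\le U-M$, for an integer $M\ge\max\{54,6d\}$. Then one can sample in polynomial time from an individually fair lottery whose rankings all meet the quotas exactly. Its expected utility is at least $1-O(M^{-2/3}+d/M)$ times the optimum with quotas imposed only in expectation.

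### 4.3 Optimality of the Guarantees

**Theorem 4.5.** There are instances with disjoint groups and the following properties.

- **(a)** For every block size $k\ge2$, block-exact lotteries over $0$-fair rankings retain at most $1/k$. For any positive discount sequence decreasing to $0$ and any $\varepsilon>0$, the instance can be chosen so that they keep at most $\alpha+\varepsilon$ of the utility.
- **(b)** For every $\Delta$, lotteries over $\Delta$-fair rankings retain at most $1-1/(4\Delta+4)$.
- **(c)** For every integer $Q\ge1$, all expected counts equal $Q$, and lotteries over $0$-fair rankings retain at most $1-1/(10\sqrt Q)$.
- **(d)** For every $\Delta$, block-exact lotteries over $\Delta$-fair rankings keep at most $1-1/(43(\Delta+1)^2)$ of the utility.

Parts (b)–(d) use only two groups with equal representation.

### 4.4 Overview of the Algorithm

All our rounding procedures start from $x=D$. An entry is *live* if $0<x_{it}<1$.

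A *move* takes a nonzero direction that is supported on live entries and preserves a specified family of sums. It goes to one of the two endpoints of the resulting line segment in $[0,1]^{n\times n}$. Each move fixes at least one more entry at $0$ or $1$.

A cell is *active* if it has at least $\Delta+2$ live entries, and a block is active if it contains an active cell. An inactive cell or block stays inactive.

The procedure for Theorem 4.1(a) also receives weights $w_{it}\ge0$. Put $h=\lfloor\Delta/(52d)\rfloor\ge1$. Each position is initially *closed* and may later be *opened*. The open positions of a block form its *pool*.

Let $\Gamma$ be the bipartite multigraph with items on one side, and closed positions and pools on the other. A live entry $(i,t)$ joins $i$ to $t$ if $t$ is closed, and to the pool containing $t$ otherwise. Isolated vertices are ignored. We use the following terms.

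- A *junction* is a vertex of degree at least $3$, or the pool of an active block.
- Cutting $\Gamma$ at its junctions splits the edges into *threads*. A thread is a path between two possibly equal junctions, or a cycle without junctions.
- A *bead* is a closed position of degree $2$ in an active block.
- The *price* of a closed position $t$ is $\omega_t=\min\{w_{it}:x_{it}>0\}$.
- In each block, the $h$ closed positions of highest current price are *protected*. Ties are broken arbitrarily, and all closed positions are protected if there are at most $h$.
- The algorithm may *reserve* a position for an open position. A *window* consists of $2h$ consecutive beads of a thread, none of them reserved.

**Algorithm 1.** Repeat the following while a live entry exists.

1. If some move preserves the sum at every vertex of $\Gamma$ and in every active cell, make it. Then consider each inactive block whose pool has degree $2$. Declare its open positions that have a live entry *stranded*, and cancel all reservations made for them.
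2. Otherwise, choose a window with at least $h+1$ unprotected beads. Open its cheapest unprotected bead $t$, and reserve its other $2h-1$ beads for $t$.

Lemma 6.2 turns this weighted procedure into one lottery that works for all entries.

## 5 Theoretical Overview

Opening positions replaces their separate capacity constraints by one constraint on the pool. Two items may then claim the same position, but the loser can always be seated elsewhere in the block. Thus block probabilities remain exact.

If no move is available, $\Gamma$ has few independent cycles compared with its number of edges, so it contains long threads. Opening the cheapest of many positions on a thread costs a small fraction of their weight. We charge the cost to these positions and reserve them, so that they are not charged twice.

The difficulty is that a pool can shrink to two edges. It then joins two threads and undoes the cuts that separated them. We release the affected reservations and charge the cost to the protected positions of that block instead. This happens at most once per block.

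Theorem 4.3 uses the product form of the utility. We cut each block into $O(\Delta)$ intervals and keep every item within its interval. The first-order error in an interval has expectation zero. What remains is controlled by the product of the variation in $\rho$ and the variation in $v$, which gives the second power of $\Delta$.

## 6 Proofs of Theoretical Results

### 6.1 Common Tools

A *placement* is a $0/1$ matrix with row sums $1$ and total $|B_j|$ in each block $B_j$. Our moves preserve all row and block sums, so they end at a placement $X$ supported within the support of $D$.

The endpoint of a move can be chosen so that a given linear function does not decrease. It can instead be chosen at random so that the move has mean zero, in which case $\mathbb E X=D$.

Directions solve homogeneous $0/1$ systems, so they can be taken integral with polynomial bit length. Each move adds polynomially many bits to the common denominator of $x$. Hence the procedures run in polynomial time.

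**Fact 6.1.** Let $c>0$. If the sum over a set of entries is preserved whenever the set has more than $c$ live entries, then the sum changes by less than $c$ in total. In particular, preserving all active cells makes $X$ $\Delta$-fair.

*Proof.* Once the set is no longer preserved, at most $c$ of its entries change, each by less than $1$. For cells, take $c=\Delta+1$ and use that $y(X)$ is integral. ∎

Given $w\ge0$ and a placement $X$, let $K_t=\max_i w_{it}X_{it}$ and $K=\sum_tK_t$. Give each claimed position to its claimant of largest weight, and put the other items in the vacant positions of their blocks. This produces a ranking $R$ with
$$g(R)=g(X),\qquad\langle w,R\rangle\ge K.\tag{1}$$

The next lemma uses the duality argument of Carr and Vempala [CV02].

**Lemma 6.2.** Suppose that for every $w\ge0$, a polynomial-time procedure leads by moves from $D$ to a $\Delta$-fair placement with $K\ge\varphi\langle w,X\rangle$, whichever endpoints are chosen. Then a block-exact lottery over $\Delta$-fair rankings that retains $\varphi$ can be computed in polynomial time.

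*Proof.* By Farkas' lemma, a set $\mathcal F$ of rankings supports a block-exact lottery retaining $\varphi$ if and only if the following system in $(w,\lambda)$ is infeasible:
$$w\ge0,\qquad\langle w,R-\varphi D\rangle+\langle\lambda,g(R)-g(D)\rangle\le-1\quad\text{for all }R\in\mathcal F.\tag{2}$$
Let $\mathcal F$ consist of all $\Delta$-fair rankings. Given $w\ge0$ and $\lambda$, run the procedure without ever decreasing $\varphi\langle w,x\rangle+\langle\lambda,g(x)\rangle$. The ranking in (1) lies in $\mathcal F$ and satisfies
$$\langle w,R\rangle+\langle\lambda,g(R)\rangle\ge\varphi\langle w,X\rangle+\langle\lambda,g(X)\rangle\ge\varphi\langle w,D\rangle+\langle\lambda,g(D)\rangle.$$
So (2) is infeasible, and we have a polynomial-time separation oracle for it.

The ellipsoid method [GLS88, Chapter 6] now finds polynomially many rankings for which (2) is already infeasible. A linear program over these rankings gives the lottery. ∎

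### 6.2 Proof of Theorem 4.1(a)

During Algorithm 1, each item and each closed position has sum $1$, and the sum of a pool is its number of positions. So the live entries at any vertex of $\Gamma$ have an integer sum, and every degree is at least $2$.

At a vertex of degree $2$, the two live values sum to $1$. A move that fixes one of them therefore fixes both, one at $0$ and one at $1$.

A vertex gains edges only if it is the pool of an active block.

#### 6.2.1 The Algorithm Can Always Proceed

**Lemma 6.3.** At the start of each iteration, every thread has at most $2(2h-1)$ reserved beads, and its unreserved beads are consecutive.

*Proof.* Let $u$ be a bead that is currently reserved for $t$. Let $P$ be the path from $u$ to $t$ along the window in which this reservation was made.

At that time, every vertex of $P$ other than $t$ had degree $2$. Each was an item, a closed position or pool of an inactive block, or a bead that became reserved for $t$. None of these vertices is opened or gains an edge while the reservations for $t$ last. Hence the edges of $P$ can only become fixed all together. Since $u$ is still a bead, they are all still live.

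The last edge of $P$ now ends at the pool containing $t$. This pool is a junction, because otherwise $t$ would have been stranded. So $P$ is an end portion of the thread through $u$. Every current bead on $P$ was also a bead when $t$ was opened, and is therefore reserved for $t$.

Thus the reserved beads of a thread form an initial and a final stretch of its beads. All beads in one stretch are reserved for the same position, namely the position of the end edge. Each stretch therefore has at most $2h-1$ beads. A cycle without junctions has no reserved bead. ∎

**Lemma 6.4.** If a live entry exists and Step 1 has no move, then Step 2 has a suitable window.

*Proof.* Let $a$ be the number of active cells, so there are at most $a$ active blocks. Let $\kappa\ge1$ be the number of components of $\Gamma$, and put
$$e=|E(\Gamma)|-|V(\Gamma)|=\tfrac12\sum_u(\deg u-2)\ge0.$$
Since $\Gamma$ is bipartite, the directions preserving all vertex sums form a space of dimension $e+\kappa$. There is no move, so
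$$e+\kappa\le a.$$

If $\deg u\ge3$, then $\deg u\le3(\deg u-2)$. The junctions therefore have total degree at most $6e+2a\le8a$. The number of threads is at most $(3e+a)+\kappa\le4a$.

Each active cell has more than $52dh$ live entries, and each entry lies in at most $d$ cells. So the active blocks contain more than $52ha$ live entries. The endpoint of each such edge on the position side is a junction or a bead. Hence there are more than
$$(52ha-8a)/2=26ha-4a$$
beads.

Divide the unreserved beads of each thread into as many disjoint windows as possible. By Lemma 6.3, this omits at most $3(2h-1)$ beads per thread, and at most $24ha-12a$ in total. More than $2ha$ beads lie in windows, so there are more than $a$ windows.

At most $ha$ beads are protected. Some window thus has fewer than $h$ protected beads, and so at least $h+1$ unprotected ones. ∎

Each iteration fixes an entry or opens a position. The algorithm therefore stops after at most $n^2+n$ iterations. By Fact 6.1, it ends at a $\Delta$-fair placement $X$.

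#### 6.2.2 The Retention Guarantee

**Lemma 6.5.** Whichever endpoints are chosen, $\langle w,X\rangle\le\bigl(1+\frac2{h+1}\bigr)K$.

*Proof.* Prices never decrease, because zero entries stay zero. If $u$ is closed at the end, then $K_u$ is its final price. For an open position $t$, let $\omega_t$ denote its price when it was opened.

A position has exactly two positive entries when it is opened. Say that it has a *collision* if both end at $1$. In that case $\sum_iw_{it}X_{it}=K_t+\omega_t$ and $K_t\ge\omega_t$. At every other position $\sum_iw_{it}X_{it}=K_t$. Therefore
$$\langle w,X\rangle-K=\sum_{t\text{ has a collision}}\omega_t.\tag{3}$$

*Collisions at positions that were never stranded.* The reservations for such a position $t$ last until the end, so the reserved positions stay closed. At least $h$ of them had price at least $\omega_t$. Together with $t$, they give $h+1$ positions $u$ with $K_u\ge\omega_t$. These sets are disjoint for different $t$. The contribution to (3) is at most $K/(h+1)$.

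*Collisions at stranded positions.* The stranded positions of a block are the positions of the last two live entries of its pool. One of these entries ends at $0$. So each block has at most one stranded position $t$ with a collision.

When $t$ was opened, its block had $h$ protected positions of price at least $\omega_t$. The $h$-th highest price among the closed positions of the block never decreases, since only unprotected positions are opened. Counting $t$, the block thus ends with $h+1$ positions $u$ with $K_u\ge\omega_t$. Summing over blocks, the contribution to (3) is again at most $K/(h+1)$. ∎

Since $h+1>\Delta/(52d)$, Lemma 6.5 gives $K\ge\frac{\Delta}{\Delta+104d}\langle w,X\rangle$. Lemma 6.2 completes the proof of Theorem 4.1(a). ∎

### 6.3 Proof of Theorem 4.1(b)

We first record a criterion that is also used in Section 6.5. Suppose there are $N>0$ live entries, lying in $I$ rows. Then $I\le N/2$, and the live values sum to $I$.

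**Fact 6.6.** Consider a family of sums that determines all block sums. If its rank on the live entries is at most $N-I$, then some move preserves this family and all row sums.

*Proof.* The row sums have rank $I$. Both families have the all-ones vector in their span, so their joint rank is at most $N-1$. ∎

Let $(\Delta,b)$ be $(1,3)$ or $(2,2)$, and put $c=\Delta+2$. In both cases
$$\frac2c+\frac1b=1.$$
Preserve the sums of all rows, all blocks, all positions with more than $b$ live entries, and all active cells whose current sum is an integer.

In this procedure, a move also stops if the fractional sum of an active cell reaches an integer. This adds at most $pq$ moves and does not affect the proof of Lemma 6.2.

**A move always exists.** Give each live entry $f$ two tokens, of values $1/c$ and $(1-x_f)/b$.

- A preserved cell has at least $c$ live entries. Its first tokens total at least $1$.
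- A preserved position has at least $b+1$ live entries, whose values sum to $1$. Its second tokens total at least $1$.
- For a block, let $S$ be its live entries outside preserved cells, and $T$ its live entries outside preserved positions. If either set is empty, the block constraint is redundant. Otherwise both sets have integer sums, so $|S|\ge2$ and $\sum_{f\in T}(1-x_f)\ge1$. The first tokens of $S$ and the second tokens of $T$ total at least $2/c+1/b=1$.

The cells are disjoint, so no token is used twice. The rank of these constraints is therefore at most
$$\frac Nc+\frac{N-I}b\le\Bigl(\frac2c+\frac1b\Bigr)(N-I)=N-I,$$
and Fact 6.6 applies.

**The resulting placement.** While a cell is active, its sum stays between the floor and the ceiling of its initial value. Afterwards it changes by less than $\Delta+1$. So $X$ is $\Delta$-fair.

When a position first has at most $b$ live entries, its sum is $1$, so it has at most $b$ positive entries. At most $b$ items claim it in $X$. Hence $K\ge\langle w,X\rangle/b$, and Lemma 6.2 applies. ∎

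### 6.4 Proof of Theorem 4.2

The matrix $y(D)$ has integer row sums $|B_j|$ and integer column sums $|G_\ell|$. By integrality of flows, we can find an integer matrix $Y$ with the same sums and $\lfloor y(D)\rfloor\le Y\le\lceil y(D)\rceil$.

Draw $R'$ from Theorem 4.1 with $\Delta=\lceil10\sqrt Q\rceil$. This lottery retains at least $1-11/\sqrt Q$. From each cell with $y(R')_{j\ell}>Y_{j\ell}$, remove a uniformly random set of $y(R')_{j\ell}-Y_{j\ell}$ items.

The number of items removed from each group equals that group's total shortfall relative to $Y$. The number of vacancies in each block equals that block's total shortfall. So the removed items can be reinserted to give a ranking $R$ with $y(R)=Y$, which is $0$-fair.

Consider a cell with $y(D)_{j\ell}\ge Q$. If it loses items, then it held more than $Q$ and loses at most $\Delta+1$. Given $R'$, each of its items is removed with probability at most $(\Delta+1)/Q\le12/\sqrt Q$. Adding the two losses proves the theorem. ∎

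### 6.5 Proofs of Theorem 4.3 and Corollary 4.4

The next lemma controls prefixes through dyadic intervals, a standard device in discrepancy theory.

**Lemma 6.7.** Let $\Delta\ge6d$, and let each block be partitioned into at most $\Delta/6$ intervals, called *segments*. One can sample a $\Delta$-fair placement $X$ with $\mathbb EX=D$ such that the following always hold.

- Each segment receives exactly as many items as it has positions.
- For each $r$, the number of items in the first $r$ positions of a segment differs from $r$ by at most $150r^{1/3}$.

*Proof.* Number the positions of each segment from $1$. Its dyadic intervals are the intervals $(u2^i,(u+1)2^i]$ contained in it, for integers $u,i\ge0$.

Make mean-zero moves that preserve all rows, all segments, all active cells, and each dyadic interval of length $2^i$ with more than $30\cdot2^{i/3}$ live entries. Suppose a block has $N_j$ live entries. By Fact 6.6, it suffices to show that its constraints have rank at most $N_j/2$.

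If the block is active, then $N_j>\Delta$. It has at most $N_j/6$ segments and at most $dN_j/\Delta\le N_j/6$ active cells. Since $\sum_{i\ge0}2^{-i/3}<5$, it has at most $N_j/6$ preserved dyadic intervals. The total is at most $N_j/2$.

If the block is inactive, its preserved sets form a laminar family with integer sums. Assign each live entry to the smallest preserved set containing it. Each nonempty class has an integer sum, and hence at least two entries. The indicator vectors of the classes span the constraints, so the rank is again at most $N_j/2$.

Finally, a prefix of length $r$ is a disjoint union of dyadic intervals of distinct lengths. By Fact 6.1, its error is at most $\sum_{2^i\le r}30\cdot2^{i/3}\le150r^{1/3}$. ∎

*Proof of Theorem 4.3.*

**Step 1 (Sorting the marginal).** In each block $B_j$, refill the positions from first to last with the masses $g(D)_{ij}$, taking items in nonincreasing order of utility. This keeps $g(D)$ and does not lower the utility. So we may assume that, within a block,
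$$D_{it}>0,\quad D_{i't'}>0,\quad t<t'\quad\Longrightarrow\quad\rho_i\ge\rho_{i'}.\tag{4}$$

Fix a block and number its positions $1,\dots,k$. The values $r_t=\sum_i\rho_iD_{it}$ are nonincreasing, and the block contributes $F=\sum_tr_tv_t$ to the utility of $D$. Let $H$ be the largest power of two with $54H\le\Delta$. We show that the block loses at most $350F/H^2$ in expectation.

**Step 2 (Choosing segments).** Use the following segments, each intersected with $[k]$.

- Positions $1,\dots,H$ are singletons.
- For each integer $0\le a<\log_2H$, put $S=4^aH$. If $S<k$, cut $(S,4S]$ into $3H/2^a$ intervals of length $8^a$. Then make at most $H/2^a$ further cuts, so that $v$ varies by at most $2^av_S/H$ in each segment.
- The positions after $H^3$ form one last segment.

There are at most $H+(8H-8)+1\le9H\le\Delta/6$ segments. Choose segments this way in every block and draw $X$ from Lemma 6.7.

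Let $\tau(i)$ be the position of item $i$ in $X$. Order the items of the block by $\tau$, breaking ties by nonincreasing utility, and let $\pi(i)$ be the resulting position. These orders define $R$. Since $g(R)=g(X)$, the lottery is block-exact and each ranking is $\Delta$-fair.

By (4), $\pi$ sorts the block by utility. Also, $\tau(i)$ and $\pi(i)$ lie in the same segment.

**Step 3 (Bounding the loss).** The expected loss is $\mathbb E\sum_i\rho_i(v_{\tau(i)}-v_{\pi(i)})$, where the sum is over items placed in the block. Put $\delta_s=v_s-v_{s+1}$ for $s<k$, put $\delta_k=v_k$, and let
$$e_s=|\{i:\tau(i)\le s\}|-s.$$
The sets $\{\tau\le s\}$ and $\{\pi\le s\}$ are nested and differ in $|e_s|$ items. Singleton segments contribute no loss.

Let $J$ be a segment in $(S,4S]$, where $S=4^aH$. Let $\rho_J^-$ and $\rho_J^+$ be the smallest and largest utilities of items in the support of $D$ on $J$. Because $\mathbb EX=D$,
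$$\mathbb E\sum_{\tau(i)\in J}\bigl(v_{\tau(i)}-v_{\pi(i)}\bigr)=0.$$
We may therefore subtract $\rho_J^-$ from each utility. The expected loss in $J$ is then at most
$$(\rho_J^+-\rho_J^-)\sum_{s:\ s,s+1\in J}\delta_s\,\mathbb E|e_s|\le(\rho_J^+-\rho_J^-)\cdot\frac{2^av_S}H\cdot150\cdot2^a.$$

By (4), the differences $\rho_J^+-\rho_J^-$ over the segments in $(S,4S]$ sum to at most $r_S$. These segments together lose at most $150Sr_Sv_S/H^2$. The positions in $(S/4,S]$ contribute at least $\frac34Sr_Sv_S$ to $F$, and these ranges are disjoint for different $a$. Summing over $a$ gives a loss of at most $200F/H^2$.

The loss in the last segment is
$$\sum_{s>H^3}\delta_s\Bigl(\sum_{\tau(i)\le s}\rho_i-\sum_{\pi(i)\le s}\rho_i\Bigr).$$
If $e_s\le0$, the bracket is nonpositive. Otherwise it is the sum of the $e_s$ smallest among $s+e_s$ utilities. It is then at most a fraction $e_s/s\le150s^{-2/3}\le150/H^2$ of $\sum_{\tau(i)\le s}\rho_i$. The expected loss in this segment is thus at most
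$$\frac{150}{H^2}\sum_{s=1}^k\delta_s(r_1+\dots+r_s)=\frac{150F}{H^2}.$$

The total is at most $350F/H^2$. Since $H>\Delta/108$, summing over blocks proves the theorem. ∎

*Proof of Corollary 4.4.* By linear programming, find $D^0$ and a utility-maximizing marginal $D^*$ that is individually fair and meets the quotas in expectation. Put
$$\Delta=\max\{54,6d,\lceil M^{1/3}\rceil\}\le M,\qquad D=\Bigl(1-\frac\Delta M\Bigr)D^*+\frac\Delta MD^0.$$
Then $D$ is individually fair and $L+\Delta\le y(D)\le U-\Delta$. So every $\Delta$-fair ranking meets the quotas. Theorem 4.3 keeps at least a $1-\Delta/M-O(\Delta^{-2})$ fraction of the utility of $D^*$. ∎

## 7 Limitations and Conclusion

For disjoint groups, we have determined the rates at which always-fair lotteries can approach a marginal that is fair in expectation. The rates do not depend on the block sizes or on the numbers of items, groups and blocks.

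The constants are large. The one hidden in Theorem 4.3 is about $4\cdot10^6$, and the asymptotic bounds are informative only for large blocks. For ordinary page sizes the relevant result is Theorem 4.1(b). For example, with DCG and $k=20$ we have $\alpha\approx0.35$, while a tolerance of two items keeps half of every entry. We have not run experiments.

We do not know the best retention for $\Delta=1$ or $\Delta=2$, or the correct dependence on the overlap $d$. Our examples compare against fairness in expectation. They do not limit how well the best always-fair lottery can be approximated.

## A Examples Showing That the Rates Are Optimal

This appendix proves Theorem 4.5. A *filler* is an item of utility $0$ that $D$ places in one position with probability $1$. A block-exact lottery never puts item $i$ in a block $B_j$ with $g(D)_{ij}=0$.

### A.1 Exact Quotas and Exact Block Probabilities: Part (a)

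Take a first block and later blocks $P_1,\dots,P_k$, all of size $k$. The groups are $G_\ell=\{a_\ell,b_\ell\}$, with indices modulo $k$. Each $a_\ell$ has utility $1$ and each $b_\ell$ has utility $0$. Define $D$ as follows.

- Each $a_\ell$ takes position $1$ with probability $1/k$.
- Each $b_\ell$ takes each of the positions $2,\dots,k$ with probability $1/k$.
- The first position of $P_\ell$ goes to $a_\ell$ with probability $1-1/k$, and to $b_{\ell+1}$ with probability $1/k$.
- All other positions hold fillers that belong to no group.

In a block-exact lottery, $P_\ell$ contains exactly one of $a_\ell,b_{\ell+1}$, and the first block contains the other. In a $0$-fair ranking, the first block also contains exactly one of $a_{\ell+1},b_{\ell+1}$. So it contains $a_\ell$ if and only if it contains $a_{\ell+1}$.

The first block therefore contains all the $a_\ell$ with probability $1/k$, and none otherwise. Under $D$, position $1$ always holds one of them. Hence $\varphi\le1/k$.

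The first block has utility $v_1$ under $D$, and expected utility $(v_1+\dots+v_k)/k$ under the lottery. Inserting enough blocks of fillers before $P_1$ makes all other contributions arbitrarily small. ∎

### A.2 Retention With Tolerance $\Delta$: Part (b)

Use $D^{(k)}$ from Section 3.1 with $k=2\Delta+2$. Neither $R^1$ nor $R^2$ is $\Delta$-fair. So a $\Delta$-fair ranking uses at most $2k-1$ entries of the support. A lottery retaining $\varphi$ uses at least $2k\varphi$ of them in expectation. Thus $\varphi\le1-1/(2k)$. ∎

### A.3 Retention With Exact Large Quotas: Part (c)

Let $s=2\lceil\sqrt{Q/2}\rceil\le2Q$. Start from $D^{(s)}$ and add to each block $Q-s/2$ fillers from each group, in new positions. All expected counts are now $Q$.

Suppose a lottery over $0$-fair rankings retains $\varphi$. Let $\theta$ be the probability that it agrees with neither $R^1$ nor $R^2$ on the $2s$ original items. In that event, some original item is placed outside the support. Hence
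$$\theta\le2s(1-\varphi).$$

Otherwise each block holds $s$ original items of one group, so at least $s/2$ of its fillers must leave. There are at most $4Q$ fillers, so
$$(1-\theta)s\le4Q(1-\varphi).$$

Together these give $1\le(1-\varphi)(2s+4Q/s)$. Since $\sqrt{2Q}\le s\le\sqrt{2Q}+2$, the last factor is at most $4\sqrt{2Q}+4\le10\sqrt Q$. ∎

### A.4 Utility With Tolerance $\Delta$: Part (d)

Let $k=4\Delta+3$. Take a first block and later blocks $P_1,\dots,P_k$, all of size $k$. For $t\in[k]$, the items $a_t\in G_1$ and $b_t\in G_2$ have utility $k+1-t$. Set $v_t=k+1-t$ in the first block and $v_t=0$ afterwards.

Under $D$, the items $a_t$ and $b_t$ share position $t$ equally. The items $a_t$ and $b_{t+1}$ share the first position of $P_t$ equally, with indices modulo $k$. Each $P_t$ also has $(k-1)/2$ fillers from each group. All expected counts are $k/2$.

Consider a block-exact lottery over $\Delta$-fair rankings, and let $\sigma_t$ indicate that $a_t$ is in the first block. Then $b_{t+1}$ is in the first block exactly when $\sigma_t=0$. With $\sigma_0=\sigma_k$, the number of items of index at most $s$ in that block is
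$$\sum_{t\le s}(\sigma_t+1-\sigma_{t-1})=s+\sigma_s-\sigma_k.$$

Write $V(r)=v_1+\dots+v_r$. The utility of the ranking is at most $\sum_{s=1}^kV(s+\sigma_s-\sigma_k)$. The utility of $D$ is
$$\sum_{s=1}^kV(s)=\sum_{t=1}^kt^2\le\tfrac{64}3(\Delta+1)^3.$$

Since $\mathbb E\sigma_s=\mathbb E\sigma_k$, the difference $\sigma_s-\sigma_k$ equals $1$ and $-1$ with the same probability. Also $V(s+1)+V(s-1)-2V(s)=-1$ for $s\in[k]$. So the expected loss is at least
$$\tfrac12\,\mathbb E\,\bigl|\{s\in[k]:\sigma_s\ne\sigma_k\}\bigr|.$$

In a $\Delta$-fair ranking, each group has at least $\lfloor k/2\rfloor-\Delta=\Delta+1$ items in the first block. Thus each of the values $0$ and $1$ occurs at least $\Delta+1$ times among $\sigma_1,\dots,\sigma_k$. The loss is at least $(\Delta+1)/2$. As a fraction of the utility of $D$, this is at least
$$\frac3{128(\Delta+1)^2}\ge\frac1{43(\Delta+1)^2}.\qquad∎$$
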